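# Discriminator Approximation and Minimax Guarantees of Generative Adversarial Networks for Arbitrary Smooth Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic statistical model behind Generative Adversarial Networks (GANs) is the image of a $q$-dimensional uniform distribution under an $\alpha$-Hölder map into $\mathbb R^d$. GANs with neural discriminators were known to attain the minimax Wasserstein rate only when this image is a regular manifold. We remove this restriction. With ordinary Lipschitz ReLU discriminators and a finite-difference constraint on the generator, a GAN fitted to the raw sample has error $(d/n)^{\alpha/(2\alpha+q-2)}$ up to logarithmic factors. The result holds for every Hölder map, for mixtures of such maps, and for manifolds with vanishing densities. It rests on a new approximation theorem: for piecewise polynomial generators, discriminators of nearly the same size as the generator measure the Wasserstein distance within a logarithmic factor. No invertibility is needed, and the size depends only polylogarithmically on the accuracy. We also show that substantially smaller discriminators fail, and that the generator constraint cannot be dropped if exponentially secure pseudorandom generators exist.

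## 1 Introduction

A GAN [1] fits a sampler to data by making it compete with a discriminator. Let $x_1,\dots,x_n$ be independent draws from a distribution $\mu$ on $\mathbb R^d$, with empirical distribution $\hat\mu_n$. Let $\rho$ be uniform on $\mathcal Z=[0,1]^q$. The Wasserstein GAN [2] solves

$$
\min_{g\in\mathcal G}\ \max_{f\in\mathcal F}\ \mathbb E_{z\sim\rho}[f(g(z))]-\frac1n\sum_{i=1}^n f(x_i). \tag{1}
$$

The inner maximum is $d_{\mathcal F}(g_\sharp\rho,\hat\mu_n)$, where $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)$. If $\mathcal F$ consists of all 1-Lipschitz functions, this is the Wasserstein distance $W_1$. In practice $\mathcal F$ consists of networks comparable in size to the generator, and $d_{\mathcal F}$ can be much smaller than $W_1$.

The natural model for (1) is $\mu=g_\sharp\rho$ with an unknown $\alpha$-Hölder map $g$. For mixtures of such distributions, Chen, Liao, Zha and Zhao [3] obtained the rate $n^{-1/(q+\delta)}$ with discriminators of size about $n^{d/q}$. This rate does not improve with $\alpha$. They asked whether GANs can reach the minimax rate, and whether the theory extends to manifolds.

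For $q\ge2$, the minimax rate is now known to be $n^{-\alpha/(2\alpha+q-2)}$ up to logarithms [4, 5]. Neural discriminators attain it when the data have a positive density on a closed manifold of positive reach [5, 6]. A general smooth generator, however, may fold, cross itself or lose rank. For such generators, the optimal estimator in [5] uses a list of exact Kantorovich potentials as its discriminator class. Both [4] and [5] point out that this class is only a theoretical device, and neither obtains its rate in the general model with networks. We address three questions.

- *(Q1)* How large must a ReLU discriminator be to measure the Wasserstein distance between the outputs of two non-invertible generators?
- *(Q2)* Do GANs with such discriminators attain the minimax rate for every smooth generator?
- *(Q3)* Which restrictions on the two networks are necessary?

### 1.1 Main results

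**Results on discriminator approximation.** Suppose $\mu$ and $\nu$ are each made of $M$ polynomial images of $\mathcal Z$, so that each has $O(dM)$ parameters. Put $\ell=\log(2dM/\epsilon)$. We prove that the class $\mathcal F_{\rm NN}$ of all 1-Lipschitz ReLU networks of depth ${\rm poly}(\ell)$ and size $dM\,{\rm poly}(\ell)$ satisfies

$$
d_{\mathcal F_{\rm NN}}(\mu,\nu)\le W_1(\mu,\nu)\le C\ell^{5/2}\,d_{\mathcal F_{\rm NN}}(\mu,\nu)+\epsilon. \tag{2}
$$

The pieces may overlap and degenerate arbitrarily. The discriminator we construct is a sum of a very large number of hat functions. It does not store their coefficients. Given an input, it computes the few coefficients it needs from the parameters of the two generators.

**Results on statistical estimation.** For mixtures of arbitrary $\alpha$-Hölder pushforwards, with ReLU networks on both sides, the GAN estimator satisfies

$$
\mathbb E\,W_1(\mu_{\hat\theta},\mu)=\tilde O\big((d/n)^{\frac{\alpha}{2\alpha+q-2}}\big).
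$$

This answers *(Q2)*. With smooth latent weights, the same theorem covers compact manifolds of any topology, with boundary and with densities that may vanish.

**Results on necessity.** The exponent of $n$ in our discriminator size cannot be lowered. We also constrain finite differences of the generator. Under a cryptographic assumption, an unconstrained generator can nearly minimize (1) while its error is polynomially larger than the minimax rate.

**Roadmap:** Section 2 gives definitions. Sections 3, 4 and 5 answer the three questions, and Section 6 compares with earlier work. Sections 7 and 8 prove the two main theorems. Section 9 concludes. The appendices contain a lemma on volumes and the proofs of necessity.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and ${\rm clip}(t)=t_+-(t-1)_+$. The measure with density $w$ on $\mathcal Z$ is $w\rho$. Finite differences are $\Delta_tg(z)=g(z+t)-g(z)$, and $\Delta_t^r$ is the $r$-th iterate. Constants $C,c>0$ may change between lines. They depend only on the fixed parameters $q,r,\alpha,B$, and never on $d$, $n$, $M$, $K$ or $\epsilon$. The notation $\tilde O$ also hides powers of logarithms.

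## 2 Preliminary

### 2.1 Hölder maps and polynomial patches

For $s>0$, let $m$ be the largest integer strictly below $s$. The norm $\|u\|_{\mathcal H^s}$ of a function on $\mathcal Z$ is the sum of the sup norms of its derivatives of order at most $m$ and the $(s-m)$-Hölder seminorms of its derivatives of order $m$. For a map into $\mathbb R^d$, it is the Euclidean norm of the vector of coordinate norms.

**Definition 1 (Patches).** Fix integers $q,r\ge1$. A *patch* is a measure $P_\sharp(w\rho)$, where $P:\mathcal Z\to\mathbb R^d$ and $w:\mathcal Z\to[0,\infty)$ are polynomials of degree at most $r$. The class $\mathcal P(M,B)$ consists of the probability measures that are sums of at most $M$ patches, each with $\sup_{\mathcal Z}\|P\|\le B$.

### 2.2 Network architecture and basic facts

Let ${\rm NN}(L,J,d_{\rm in},d_{\rm out})$ be the class of feedforward ReLU networks with at most $L$ layers and at most $J$ nonzero weights and biases, all bounded by 2. The discriminator class is

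$$
\mathcal F_{\rm NN}(L,J)=\{f\in{\rm NN}(L,J,d,1):\ |f(x)-f(x')|\le\|x-x'\|\ \text{ for all }x,x'\}.
$$

Up to normalization, this is the type of class used in [3, Section 5]. We use four standard facts.

**(N1)** Consider an acyclic graph of affine and ReLU gates with $s$ wires, depth $t$, and parameters bounded by $2^b$, where $b\ge1$. It can be written as a network with $O(tb)$ layers and $O(stb)$ parameters. Indeed, values are carried and doubled using $u=u_+-(-u)_+$. The minimum or maximum of two numbers takes $O(1)$ gates. So do the Boolean gates $1-u$ and $(u+u'-1)_+$.

**(N2)** The binary digits of $\lfloor t\rfloor$ are computed exactly by $O(k)$ gates, for every $t\in[0,2^k)$ whose fractional part is at least $\tau>0$. The leading digit is ${\rm clip}((t-2^{k-1})/\tau)$. Subtract its contribution and repeat.

**(N3)** For $0<\delta\le B$ and $B\ge 1$, the $\delta$-covering number of ${\rm NN}(L,J,d,1)$ in the sup norm on $[-B,B]^d$ has logarithm at most $CJL\log(2BdJL/\delta)$ [3, Section 7.2].

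**(N4)** If $\|u\|_{\mathcal H^s}\le1$ and $0<h\le1$, some network with $O(\log(2/h))$ layers and $O(h^{-q}\log(2/h))$ parameters is within $h^s$ of $u$ on $\mathcal Z$ [16, Theorem 5].

## 3 Wasserstein distance approximation by small discriminators

**Theorem 1 (Discriminator approximation theory).** *Fix $q,r\ge1$ and $B\ge1$. There are constants $c=c(q,r)$ and $C=C(q,r,B)$ with the following property. For any $d,M\ge1$ and $\epsilon\in(0,1)$, put $\ell=\log(2dM/\epsilon)$ and choose*

$$
\bar L=\lceil C\ell^c\rceil,\qquad \bar J=\lceil CdM\ell^c\rceil.
$$

*Then $\mathcal F_{\rm NN}=\mathcal F_{\rm NN}(\bar L,\bar J)$ satisfies (2) for all $\mu,\nu\in\mathcal P(M,B)$.*

The usual way to compare $d_{\mathcal F_{\rm NN}}$ with $W_1$ is to approximate every Lipschitz function. Even on a known $q$-dimensional cube, this takes about $\epsilon^{-q}$ parameters at polylogarithmic depth. A class that large overfits the sample at scale $n^{-1/q}$. In Theorem 1, the size is instead determined by the generator.

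Another approach is to use smooth discriminators and interpolate, as in [5]. This needs geometric regularity. For example, the uniform law on a segment of length $t$ and the point mass at its midpoint are both affine images of $\rho$. Their Wasserstein distance is $t/4$, but a function with bounded second derivatives separates them by only $O(t^2)$.

## 4 Distribution estimation in smooth generative models

**Assumption 1.** Let $q\ge2$, $\alpha>1$ and $B\ge1$. The data distribution has the form

$$
\mu=\sum_{k=1}^K (g_k)_\sharp(w_k\rho),\qquad \|g_k\|_{\mathcal H^\alpha}\le B,\qquad w_k\ge0,\qquad \|w_k\|_{\mathcal H^{\alpha-1}}\le B.
$$

Constant weights give the mixture model of [3]. The case $K=1$, $w_1=1$ contains the general model of [5].

Nonconstant weights cover manifolds. Let $p$ be an $(\alpha-1)$-Hölder density on a compact $\alpha$-Hölder submanifold, possibly with boundary. Take finitely many charts $g_k$ and a subordinate partition of unity $\chi_k$, and set $w_k=((\chi_kp)\circ g_k)\det(\nabla g_k^\top\nabla g_k)^{1/2}$. The estimator does not need to know the charts.

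A *generator* is a tuple $\theta=(g_k,w_k)_{k\le K}$ of continuous maps with $w_k\ge0$ and $\sum_k\int w_k\,d\rho=1$. Its law is $\mu_\theta=\sum_k(g_k)_\sharp(w_k\rho)$. Put $r=\lceil\alpha\rceil$ and let $1/h$ be an integer. We call $\theta$ *$(h,A)$-regular* if

$$
\|g_k\|\le A,\quad w_k\le A,\quad \|\Delta_tg_k\|\le Ah,\quad \|\Delta_t^rg_k\|\le Ah^\alpha,\quad |\Delta_t^rw_k|\le Ah^{\alpha-1} \tag{3}
$$

for all $k$ and all $\|t\|_\infty\le h$, wherever the differences are defined. To sample from $\mu_\theta$, draw $(k,z)$ uniformly, accept with probability $w_k(z)/A$, and output $g_k(z)$.

Let $\mathcal G_{\rm NN}(L,J,h,A)$ consist of the $(h,A)$-regular generators with $g_k\in{\rm NN}(L,J,q,d)$ and $w_k\in{\rm NN}(L,J,q,1)$. The estimator is any measurable $\hat\theta\in\mathcal G_{\rm NN}$ satisfying

$$
d_{\mathcal F_{\rm NN}}(\mu_{\hat\theta},\hat\mu_n)\le\inf_{\theta\in\mathcal G_{\rm NN}}d_{\mathcal F_{\rm NN}}(\mu_\theta,\hat\mu_n)+\epsilon_{\rm opt}. \tag{4}
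$$

**Theorem 2 (Statistical estimation theory).** *Suppose Assumption 1 holds and $n\ge\max\{d,2\}$. Put $\ell=\log(nK)$ and $h^{-1}=\lceil(n/d)^{1/(2\alpha+q-2)}\rceil$. There are constants $A,C_1,c_1,C,c$, depending only on $q,\alpha,B$, with the following property. Choose any*

$$
L\ge C_1\ell,\qquad J\ge C_1dh^{-q}\ell
$$

*for the generator, and*

$$
\bar L=\lceil C_1\ell^{c_1}\rceil,\qquad \bar J=\lceil C_1Kdh^{-q}\ell^{c_1}\rceil
$$

*for the discriminator. Then*

$$
\mathbb E\,W_1(\mu_{\hat\theta},\mu)\le CK\ell^{c}\Big(\frac dn\Big)^{\frac{\alpha}{2\alpha+q-2}}+C\ell^{5/2}\,\mathbb E\,\epsilon_{\rm opt}.
$$

*If the weights of $\mu$ are constant, the same holds with $\mathcal G_{\rm NN}$ restricted to constant weights.*

For $K=1$ with constant weight, (4) is exactly the GAN (1). The theorem has three further implications.

1. *Optimal rate.* For $d\ge q$ and large $B$, every estimator has worst-case risk at least $cn^{-\alpha/(2\alpha+q-2)}$. This holds already for $K=1$, $w_1=1$ [4, Theorem 4.1], and also for a known cube with an unknown density [13]. Thus Theorem 2 is optimal in $n$ up to logarithms.

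2. *Balanced networks.* Up to logarithms, the discriminator has as many parameters as the smallest generator allowed by the theorem. Its size is at most linear in $d$. The generator may be made arbitrarily larger without changing the bound.

3. *Noisy data.* If the sample comes from another law $\mu'$, the bound increases by at most $C\ell^{5/2}W_1(\mu',\mu)$. This covers data that lie only near the model.

Theorem 1 also applies to ReLU generators of fixed depth, with no constraint of the form (3).

**Corollary 1.** *Let $\mathcal G$ be the set of all ReLU networks $g:\mathcal Z\to\mathbb R^d$ with $L_0\ge1$ hidden layers of width $p$, arbitrary weights, and $\sup\|g\|\le B$. Suppose $\mu=g_\sharp\rho$ for some $g\in\mathcal G$. Take the discriminator of Theorem 1 with $r=q^2$, $M=\lceil Cp\rceil^{qL_0}$ and $\epsilon=1/n$. Then any $n^{-1/2}$-approximate solution of (1) has expected Wasserstein error $\tilde O(\sqrt{dM/n})$.*

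## 5 Necessary restrictions on the networks

The first result shows that the discriminator cannot be much smaller.

**Proposition 1.** *Let $d>q$, and let $B$ be large enough in terms of $q,\alpha$. For any $L,J\ge1$ and any integer $1/h$, there are laws $\mu_+,\mu_-$ satisfying Assumption 1 with $K=1$, $w_1=1$, such that*

$$
W_1(\mu_+,\mu_-)\ge ch^\alpha,\qquad d_{\mathcal F_{\rm NN}(L,J)}(\mu_+,\mu_-)\le Ch^\alpha\sqrt{h^qJL\log(2dJL/h)}.
$$

Fix $d$ and consider networks of polylogarithmic depth. Proposition 1 shows that about $\epsilon^{-q/\alpha}$ parameters are necessary for an inequality like (2) on the Hölder model. Theorem 1 and Lemma 6 below show that this many suffice, up to logarithms.

The second result is conditional. It adapts an idea of S. Chen, J. Li, Y. Li and Meka [9] to fixed dimension.

**Assumption 2 (Exponentially secure pseudorandom generators).** There are $\gamma\in(0,1)$ and maps $G_s:\{0,1\}^s\to\{0,1\}^{s^2}$, computed by Boolean circuits of size $s^{O(1)}$, with the following property. For large $s$, no circuit of size $2^{\gamma s}$ distinguishes the output on a uniform seed from uniform bits with advantage above $2^{-\gamma s}$.

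**Proposition 2.** *Suppose Assumption 2 holds. Fix $d=q\ge2$ and $a\ge1$. For large $n$, there is a ReLU network $g:\mathcal Z\to\mathcal Z$ with $(\log n)^{O(1)}$ layers and parameters such that*

$$
d_{\mathcal F_{\rm NN}(\log^a n,\,n)}(g_\sharp\rho,\rho)\le C/n,\qquad W_1(g_\sharp\rho,\rho)\ge cn^{-2/(\gamma q)}.
$$

When $\mu=\rho$, this generator has an objective value within $C/n$ of that of the true law. It is therefore an approximate minimizer, with $\epsilon_{\rm opt}$ at the statistical rate. Yet for $q>4/\gamma$ and large $\alpha$, its error is polynomially worse than that rate. Under Assumption 2, Theorem 2 thus becomes false if (3) is deleted. No other result of this paper uses Assumption 2.

## 6 Related work

• **Statistical properties of GANs.** Table 1 compares the closest results.

*Table 1: Wasserstein rates for $q\ge2$, omitting logarithms and the dependence on $d$.*

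| | Discriminator | Distribution | Rate |
|---|---|---|---|
| [10] | All Lipschitz functions | Any Hölder pushforward | $n^{-1/q}$ |
| [3] | ReLU, size $n^{d/q}$ | Mixture of Hölder pushforwards | $n^{-1/(q+\delta)}$ |
| [4] | Exact potentials | Any Hölder pushforward | $n^{-\alpha/(2\alpha+q)}$ |
| [5, Thm. 4.1] | Exact potentials | Any Hölder pushforward | $n^{-\alpha/(2\alpha+q-2)}$ |
| [5, Thm. 5.8], [6] | Smooth, wavelet-based | Regular manifold, positive density | $n^{-\alpha/(2\alpha+q-2)}$ |
| **This paper** | ReLU, size $n^{q/(2\alpha+q-2)}$ | Assumption 1 | $n^{-\alpha/(2\alpha+q-2)}$ |

The idea of matching the entropy of the discriminator to that of the generator is due to Chae [4]. Stéphanovitch, Aamari and Levrard [5] showed that it yields the optimal rate. Our contribution is that ordinary networks with this entropy already have the required discriminative power.

These papers are more general than ours in other respects: [4] treats compositional generators, and [5, 6] treat smoother losses. Liang [12] obtained optimal rates for full-dimensional densities by smoothing the sample. Huang et al. [11] obtained low-dimensional rates that do not use the smoothness of the data. Divol [14] and Tang and Yang [15] constructed optimal estimators on manifolds that are not of the form (1).

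• **Discriminative power of neural networks.** Arora et al. [7] showed that a small neural net distance need not imply a small Wasserstein distance. Bai, Ma and Risteski [8] proposed comparing the two distances only on the generator class, a property they call *restricted approximability*. They proved versions of it for invertible and injective neural generators, with a polynomial loss in the distance. Theorem 1 needs no injectivity and loses only a logarithmic factor. Its constants depend on $q$, and the conditional results of [9] indicate that this dependence cannot be polynomial for general ReLU generators.

• **Techniques.** Multiscale bounds for $W_1$ are classical; see for example [18]. Testing with the sign of a difference of two candidates goes back to Yatracos [19]. Combining digit extraction with a partition of unity follows Yarotsky [17]. High-precision volume computation was studied in [31]. We need a bound that is uniform over all coefficients, including singular ones, and derive it from [25–28].

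## 7 Proof of discriminator approximation theory

The first inequality in (2) is immediate. For the second, fix $\mu,\nu\in\mathcal P(M,B)$ and list their patches as $(P_i,w_i)$, $i\le2M$. Let $\mathcal X=\bigcup_iP_i(\mathcal Z)$. Call a graph of gates *shallow* if its depth is ${\rm poly}(\ell)$ and its parameters are bounded by $2^{{\rm poly}(\ell)}$. By (N1), it suffices to build the discriminator as a shallow graph with $dM\,{\rm poly}(\ell)$ wires.

• **Reducing the ambient dimension.**

**Lemma 1.** *There are $D=O(\ell)$ and a map $\Psi:\mathbb R^d\to[0,1]^D$, computed by a shallow graph with $dM\,{\rm poly}(\ell)$ wires, such that:*

*(a) $\|\Psi(x)-\Psi(x')\|_\infty\le2\|x-x'\|$ for all $x,x'\in\mathbb R^d$;*

*(b) on $\mathcal X$, the map $\Psi$ agrees with an affine map, and $\|\Psi(x)-\Psi(x')\|\ge\|x-x'\|/(8B)$.*

*Proof.* Let $E_i$ be the span of the coefficient vectors of $P_i$, and $\Pi_i$ the orthogonal projection onto it. Then $\dim E_i=O(1)$. The Johnson–Lindenstrauss lemma for subspaces [20, Lemma 5.1] and a union bound give a linear map $V:\mathbb R^d\to\mathbb R^D$, with $D=O(\log 2M)$, such that

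$$
\tfrac12\|x\|\le\|Vx\|\le2\|x\|\qquad\text{for all }x\in E_i+E_{i'}\text{ and all }i,i'.
$$

The map $V$ may have a large norm elsewhere, so we replace it by a Lipschitz extension from $\bigcup_iE_i$.

We first approximate the Euclidean norm by a binary tree, as in [21]. Let $t=\lceil\log_2 2d\rceil$ and

$$
N_2(u,u')=\max_{1\le m\le4t}\Big(u\cos\frac{\pi m}{2t}+u'\sin\frac{\pi m}{2t}\Big).
$$

This function is 1-Lipschitz and lies between $\cos(\pi/4t)\|(u,u')\|$ and $\|(u,u')\|$. Pad $x$ with zeros and apply $N_2$ along a binary tree of height $t$. By induction, the resulting function $N$ is 1-Lipschitz. Since $\cos^t(\pi/4t)\ge1/2$, it satisfies $\|x\|/2\le N(x)\le\|x\|$. It uses $O(dt)$ wires.

For $k\le D$, define

$$
\Phi_k(x)=\min_{i\le2M}\big\{(V\Pi_ix)_k+4N(x-\Pi_ix)\big\}.
$$

Each $\Phi_k$ is 6-Lipschitz. If $x\in E_{i'}$, then $x-\Pi_ix\in E_i+E_{i'}$, and hence

$$
(Vx)_k-(V\Pi_ix)_k\le2\|x-\Pi_ix\|\le4N(x-\Pi_ix).
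$$

Both sides vanish for $i=i'$. So $\Phi=V$ on $\mathcal X$.

Set $\Psi_k={\rm clip}(\frac12+\Phi_k/(4B))$. No clipping occurs on $\mathcal X$, and (a) and (b) follow. Each $\Pi_i$ and $V\Pi_i$ has bounded rank and norm, so it takes $O(d+D)$ wires. The minima are computed by binary trees. ∎

Put $\mu'=\Psi_\sharp\mu$ and $\nu'=\Psi_\sharp\nu$. By (b), these are sums of patches in $[0,1]^D$, and

$$
W_1(\mu,\nu)\le8B\,W_1(\mu',\nu'). \tag{5}
$$

• **Expanding the distance in hat functions.** For $v\in\mathbb Z^D$, let

$$
\phi_v(y)=\Big(1-\max_{k:\,v_k\text{ odd}}|y_k-v_k|-\max_{k:\,v_k\text{ even}}|y_k-v_k|\Big)_+, \tag{6}
$$

where an empty maximum is zero. Each $\phi_v$ is 2-Lipschitz for $\|\cdot\|_\infty$. These are the hat functions of the Union Jack triangulation [22], as we now check.

Given $y$, put $u_k={\rm dist}(y_k,2\mathbb Z)$. Sort these numbers and define their gaps by

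$$
1=u_{(0)}\ge u_{(1)}\ge\dots\ge u_{(D)}\ge u_{(D+1)}=0,\qquad \lambda_m=u_{(m)}-u_{(m+1)}\quad(0\le m\le D).
$$

Fix a unit lattice cube containing $y$. If $v$ is not one of its vertices, then $\phi_v(y)=0$. If $v$ is a vertex whose odd coordinates form the set $O$, then

$$
\phi_v(y)=\Big(\min_{k\in O}u_k-\max_{k\notin O}u_k\Big)_+,
$$

where an empty minimum is one. This gives the following description.

**(H)** The nonzero values among the $\phi_v(y)$ are exactly the nonzero gaps $\lambda_m$. The vertex $v^{(m)}$ with value $\lambda_m>0$ is odd precisely in the coordinates where $u_k\ge u_{(m)}$.

The gaps are the barycentric coordinates of $y$ in the simplex obtained by fixing the cube and the order of the $u_k$. Therefore $\sum_vc_v\phi_v$ is the function that is affine on each simplex and equals $c_v$ at $v$. In particular, $\sum_v\phi_v=1$.

The simplices are the cells cut out by the hyperplanes $y_k\in\mathbb Z$ and $y_k\pm y_{k'}\in2\mathbb Z$. Dilating by 2 gives a subfamily of these hyperplanes. So the triangulations at successive dyadic scales are nested.

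For $j\ge0$ and $v\in\{0,\dots,2^j\}^D$, define

$$
a_{j,v}=\int\phi_v(2^jy)\,d(\mu'-\nu')(y).
$$

**Lemma 2.** *For every integer $j_*\ge0$, there is $j\le j_*$ such that*

$$
W_1(\mu',\nu')\le4\sqrt D\,(j_*+1)\,2^{-j}\sum_v(a_{j,v})_++2\sqrt D\,2^{-j_*}.
$$

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$. Put $I_jf=\sum_vf(2^{-j}v)\phi_v(2^j\,\cdot)$ and $I_{-1}f=0$. Then $|f-I_jf|\le\sqrt D\,2^{-j}$ on $[0,1]^D$ for all $j\ge-1$.

By nestedness, $I_jf-I_{j-1}f$ is a combination of the functions $\phi_v(2^j\,\cdot)$. Its coefficients are the values $(f-I_{j-1}f)(2^{-j}v)$, which are bounded by $2\sqrt D\,2^{-j}$. Summing over $j$ gives

$$
W_1(\mu',\nu')\le2\sqrt D\sum_{j=0}^{j_*}2^{-j}\sum_v|a_{j,v}|+2\sqrt D\,2^{-j_*}.
$$

Since $\sum_va_{j,v}=0$, we have $\sum_v|a_{j,v}|=2\sum_v(a_{j,v})_+$. Choose the level with the largest contribution. ∎

Fix $j_*=O(\ell)$ such that

$$
48B\sqrt D\,(j_*+1)2^{-j_*}\le\epsilon. \tag{7}
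$$

Take $j$ from Lemma 2 and write $a_v=a_{j,v}$.

• **Computing the signs of the coefficients.** There are too many $a_v$ to store. However, each is a sum of only $2M$ patch integrals, and each patch integral is a volume. The following lemma is proved in Appendix A.

**Lemma 3.** *Fix $m,r\ge1$. For all $N,b\ge1$, there is a Boolean circuit of size $(N+b)^{O(1)}$ with the following property. Its input is a list of polynomials $p_1,\dots,p_N$ in $m$ variables, of degree at most $r$, with integer coefficients bounded by $2^b$. Its output is a dyadic number within $2^{-b}$ of*

$$
{\rm vol}\{z\in[0,1]^m:\ p_1(z)>0,\dots,p_N(z)>0\}.
$$

**Lemma 4.** *There are $\sigma_v\in\{0,1\}$, for $v\in\{0,\dots,2^j\}^D$, such that*

$$
\sum_v\sigma_va_v\ge\sum_v(a_v)_+-2^{-j_*-1}.
$$

*Moreover, a shallow graph with $M\,{\rm poly}(\ell)$ wires maps the binary digits of $v$ to $\sigma_v$.*

*Proof.* Let $b=(j_*+1)(D+1)+\lceil\log_2 2M\rceil=O(\ell^2)$. The coefficient $a_v$ is a signed sum of at most $2M$ integrals $\int\phi_v(Q(z))\,w(z)\,dz$, where $Q=2^j\Psi\circ P_i$ and $w=w_i$.

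The polynomial $Q$ takes values in $[0,2^j]^D$, and $\|w\|_{L^1}\le1$. By equivalence of norms on polynomials of degree at most $r$, their coefficients are $O(2^j)$ and $O(1)$ respectively. Round the coefficients to $b+O(1)$ binary places, obtaining $\tilde Q$ and $\tilde w$. Replacing $(Q,w)$ by $(\tilde Q,\tilde w_+)$ changes the integral by at most $2^{-b-1}$.

By (6), $\phi_v=(\min_e\xi_e)_+$ for a list of $O(D^2)$ affine functions $\xi_e$ with integer coefficients. This list is computable from $v$ in polynomial time. Let $C_0=O(1)$ be a positive integer bounding $\tilde w$. Then

$$
\int\phi_v(\tilde Q)\,\tilde w_+\,dz=C_0\,{\rm vol}\big\{(z,s,t)\in[0,1]^{q+2}:\ s<\xi_e(\tilde Q(z))\ \text{for all }e,\ \ C_0t<\tilde w(z)\big\}.
$$

Clear denominators and apply Lemma 3, with $\tilde Q$ and $\tilde w$ built into the circuit. We obtain a circuit of size ${\rm poly}(\ell)$ that maps $v$ to the patch integral within $2^{-b}$.

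Simulate these circuits in parallel by ReLU gates, and add their outputs with one affine gate. The result $\tilde a_v$ satisfies $|\tilde a_v-a_v|\le2M2^{-b}$. It is an integer multiple of $2^{-b'}$ for some $b'={\rm poly}(\ell)$. Hence

$$
\sigma_v:={\rm clip}(2^{b'}\tilde a_v)=\mathbf 1\{\tilde a_v>0\}.
$$

For either sign of $a_v$, we have $\sigma_va_v\ge(a_v)_+-|\tilde a_v-a_v|$. There are at most $2^{(j_*+1)D}$ vertices, so the errors sum to at most $2^{-j_*-1}$. ∎

• **Assembling the discriminator.** Let $\tau=2^{-j_*-1}/(D+1)$, and define on $[0,1]^D$

$$
F(y)=\sum_v\sigma_v\big(\phi_v(2^jy)-\tau\big)_+.
$$

By (H), at most $D+1$ terms are nonzero at any point. So $F$ is $4(D+1)2^j$-Lipschitz for $\|\cdot\|_\infty$. Also, $0\le\sum_v\sigma_v\phi_v(2^jy)-F(y)\le(D+1)\tau$. Together with Lemma 4, this gives

$$
\int F\,d(\mu'-\nu')\ge\sum_v(a_v)_+-2^{-j_*}. \tag{8}
$$

We claim that a shallow graph with $M\,{\rm poly}(\ell)$ wires computes $F$ *exactly*. First compute $u_k={\rm dist}(2^jy_k,2\mathbb Z)$ by iterating the tent map $t\mapsto\min\{2t,2-2t\}$ a total of $j$ times. Sort these values with $O(D^2)$ comparisons and form the gaps $\lambda_m$. Then, for each $m=0,\dots,D$, do the following.

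1. Compute $\pi_k={\rm clip}((u_k-u_{(m+1)})/\tau)$ for each $k$.
2. Apply (N2), with margin $\tau/2$, to $t_k=(2^jy_k-\pi_k+1)/2$. Append $\pi_k$ as the last digit.
3. Feed these digits to the graph of Lemma 4, and call its output $s_m$.
4. Output $\min\{(\lambda_m-\tau)_+,\,(s_m)_+\}$.

Suppose $\lambda_m\ge\tau$. By (H), $\pi_k$ is the parity of $v_k^{(m)}$. By (6), $|2^jy_k-v_k^{(m)}|\le1-\tau$. Hence $t_k$ has integer part $(v_k^{(m)}-\pi_k)/2$ and fractional part at least $\tau/2$. Step 2 therefore produces the digits of $v^{(m)}$, and step 4 outputs $\sigma_{v^{(m)}}(\lambda_m-\tau)$.

If $\lambda_m<\tau$, step 4 outputs zero regardless of $s_m$. The sum of the outputs over $m$ is therefore $F(y)$, which proves the claim.

By Lemma 1(a), the function $f=F\circ\Psi/(8(D+1)2^j)$ is 1-Lipschitz on $\mathbb R^d$. By (N1), it belongs to $\mathcal F_{\rm NN}(\bar L,\bar J)$. Inequality (8) now yields

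$$
2^{-j}\sum_v(a_v)_+\le8(D+1)\,d_{\mathcal F_{\rm NN}}(\mu,\nu)+2^{-j_*}.
$$

Combining this with (5), Lemma 2 and (7), we obtain

$$
W_1(\mu,\nu)\le256B\sqrt D\,(D+1)(j_*+1)\,d_{\mathcal F_{\rm NN}}(\mu,\nu)+\epsilon.
$$

Since $D$ and $j_*$ are $O(\ell)$, Theorem 1 follows. ∎

## 8 Proof of statistical theory

### 8.1 Proof of Theorem 2

We begin with an oracle inequality.

**Lemma 5.** *Let $\mathcal F_{\rm NN}$ be as in Theorem 1, and let $\Lambda=C\ell^{5/2}\ge1$ be the factor in (2). Suppose that $\mu$ and every law $\mu_\theta$ in the generator class are within $W_1$-distance $\eta$ of $\mathcal P(M,B)$. Then (4) implies*

$$
W_1(\mu_{\hat\theta},\mu)\le\Lambda\Big(\inf_\theta W_1(\mu_\theta,\mu)+4\eta+2d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)+\epsilon_{\rm opt}\Big)+\epsilon.
$$

*Proof.* Apply Theorem 1 to the patch approximations of $\mu_{\hat\theta}$ and $\mu$. Since $d_{\mathcal F_{\rm NN}}\le W_1$, we get

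$$
W_1(\mu_{\hat\theta},\mu)\le2\eta+\Lambda\big(d_{\mathcal F_{\rm NN}}(\mu_{\hat\theta},\mu)+2\eta\big)+\epsilon.
$$

By (4) and two triangle inequalities,

$$
d_{\mathcal F_{\rm NN}}(\mu_{\hat\theta},\mu)\le\inf_\theta W_1(\mu_\theta,\mu)+2d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)+\epsilon_{\rm opt}. \qquad ∎
$$

• **Bounding the approximation errors.**

**Lemma 6.** *There is $A=A(q,\alpha,B)$ such that the following hold under Assumption 1, for every integer $1/h$.*

*(a) The true generator is $(h,A)$-regular.*

*(b) The law of every $(h,A)$-regular generator is within $CKh^\alpha$ of $\mathcal P(Kh^{-q},C)$.*

*(c) Some $\theta\in\mathcal G_{\rm NN}(L,J,h,A)$, with $L=O(\log(2/h))$ and $J=O(dh^{-q}\log(2/h))$, satisfies $W_1(\mu_\theta,\mu)\le CKh^\alpha$. Its weights are constant if those of $\mu$ are.*

*Proof.* Part (a) is the standard bound on finite differences of Hölder functions.

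Partition $\mathcal Z$ into cubes $Q$ of side $h$. Let $(g_k,w_k)$ be $(h,A)$-regular. Let $(\tilde g_k,\tilde w_k)$ be any measurable tuple with $\tilde w_k\ge0$ and $\int_Q\tilde w_k=\int_Qw_k$ for all $k,Q$. The Wasserstein distance between the two laws is at most

$$
Ah\sum_k\|w_k-\tilde w_k\|_{L^1}+\max_k\sup_{\mathcal Z}\|g_k-\tilde g_k\|. \tag{9}
$$

To see this, let $f$ be 1-Lipschitz. On each $Q$, the function $f\circ g_k$ varies by at most $Ah$, and $w_k-\tilde w_k$ has integral zero. This gives the first term. Replacing $g_k$ by $\tilde g_k$ gives the second.

For (b), we use Whitney's inequality [23]. It states that a continuous function $u$ on a cube is uniformly within $C(q,r)\sup|\Delta_t^ru|$ of a polynomial of degree below $r$, where the differences are taken inside the cube. The $L^2$ projection onto these polynomials is bounded in the sup norm, so it obeys the same estimate.

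Apply this to $\langle e,g_k\rangle$ for all unit vectors $e$. On each $Q$, we obtain a polynomial $\tilde g_k$ with $\|g_k-\tilde g_k\|\le Ch^\alpha$, with $C$ independent of $d$. Similarly, after adding a constant, there is a polynomial $p$ with $w_k\le p\le w_k+Ch^{\alpha-1}$ on $Q$. Let $\tilde w_k=\lambda p$, where $\lambda\in[0,1]$ is chosen to match the mass on $Q$. Then

$$
\int_Q|w_k-\tilde w_k|\le2\int_Q(p-w_k)\le Ch^{\alpha-1+q}.
$$

After rescaling $Q$ to $\mathcal Z$, each pair $(k,Q)$ gives one patch. Now (9) proves (b).

For (c), apply (N4) to each coordinate of the true map $g_k$, divided by its Hölder norm. This gives a network $\tilde g_k$ of the stated size with $\|\tilde g_k-g_k\|\le Bh^\alpha$.

Constant weights are kept as they are. Otherwise, take a network $w_k^0$ within $\eta=Bh^{\alpha-1}$ of $w_k$, and put $w_k^1=(w_k^0-\eta)_+$. Then $0\le w_k-w_k^1\le2\eta$. Let $z_Q$ be the center of $Q$ and $\psi_Q(z)=(1-2\|z-z_Q\|_\infty/h)_+$, so that $\int\psi_Q=h^q/(q+1)$. Choose $c_Q\in[0,2(q+1)\eta]$ so that

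$$
\tilde w_k=w_k^1+\sum_Qc_Q\psi_Q
$$

has the same mass as $w_k$ on every $Q$. This is a nonnegative network of the stated size, and $|\tilde w_k-w_k|\le Ch^{\alpha-1}$.

These uniform errors do not depend on $A$. Hence the network tuple satisfies (3) once $A$ is large enough. Applying (9) proves (c). ∎

• **Bounding the statistical error.**

**Lemma 7.** *Put $S=\bar J\bar L$ and $\ell'=\log(2ndS)$. If $\mu$ is supported in the ball of radius $B$, then $\mathbb E\,d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)\le C\sqrt{S\ell'/n}$. Under Assumption 1,*

$$
\mathbb E\,d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)\le C\,(\ell')^{3/2}K^{1/q}S^{1/2-1/q}\,n^{-1/2}.
$$

*Proof.* The functions $f-f(0)$, for $f\in\mathcal F_{\rm NN}$, are bounded by $B$ on the support of $\mu$. Let $H(\delta)$ be the logarithm of their $\delta$-covering number in the sup norm on that support. Dudley's bound [3, Section 7.2] gives

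$$
\mathbb E\,d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)\le\frac Cn+\frac C{\sqrt n}\int_{1/n}^B\sqrt{H(\delta)}\,d\delta.
$$

On this range, (N3) gives $H(\delta)\le C\ell'S$, which proves the first claim.

Under Assumption 1, the maps $g_k$ are $C$-Lipschitz, so the support has a $\delta$-net of size $CK\delta^{-q}$. Rounding the values of a Lipschitz function on such a net gives $H(\delta)\le C\ell'K\delta^{-q}$. Since $q\ge2$,

$$
\min\{K\delta^{-q},S\}^{1/2}\le K^{1/q}S^{1/2-1/q}\,\delta^{-1}.
$$

Integrating proves the second claim. ∎

• **Balancing the errors.** Apply Theorem 1 with $M=Kh^{-q}$, $\epsilon=1/n$, and the radius from Lemma 6(b). As $d\le n$ and $h^{-q}\le2^qn$, all the logarithms involved are $O(\log(nK))$. We have $S\le CKdh^{-q}\ell^c$, so Lemma 7 gives

$$
\mathbb E\,d_{\mathcal F_{\rm NN}}(\hat\mu_n,\mu)\le C\ell^c\sqrt{Kd/n}\;h^{1-q/2}.
$$

Lemmas 5 and 6 then yield

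$$
\mathbb E\,W_1(\mu_{\hat\theta},\mu)\le C\ell^c\Big(Kh^\alpha+\sqrt{Kd/n}\;h^{1-q/2}\Big)+C\ell^{5/2}\,\mathbb E\,\epsilon_{\rm opt}+\frac1n.
$$

Our choice of $h$ ensures $\sqrt{d/n}\le(2h)^{\alpha-1+q/2}$ and $h^\alpha\le(d/n)^{\alpha/(2\alpha+q-2)}$. This proves Theorem 2. ∎

For a sample from $\mu'$, couple each observation optimally with a draw from $\mu$. The expected Wasserstein distance between the two empirical measures is at most $W_1(\mu',\mu)$. Adding this to the statistical error in Lemma 5 proves the statement on noisy data.

### 8.2 Proof of Corollary 1

Start from a triangulation of $\mathcal Z$. Suppose the inputs of a hidden layer are affine on a simplex. Its $p$ neurons then cut that simplex by at most $p$ hyperplanes, and the resulting arrangement can be triangulated with $O(p^q)$ simplices [24, Chapter 6]. By induction, each $g\in\mathcal G$ is affine on each of at most $M$ simplices partitioning $\mathcal Z$.

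The uniform measure on a simplex with vertices $v_0,\dots,v_q$ is the image of a multiple of $\prod_iz_i^{q-i}\,\rho$ under the map $z\mapsto v_0+\sum_iz_1\cdots z_i(v_i-v_{i-1})$. Hence $g_\sharp\rho\in\mathcal P(M,B)$ with $r=q^2$. Apply Lemma 5 with $\eta=0$ and the first bound in Lemma 7. ∎

## 9 Conclusion and discussion

Lipschitz ReLU discriminators of about the size of the generator measure the Wasserstein distance between smooth generative models, however singular their outputs are. As a result, GANs built from such networks are minimax optimal up to logarithms, without geometric assumptions. Three issues remain open.

**Logarithmic factors.** The exponent $c(q,r)$ in Theorem 1 comes from subanalytic geometry and is not explicit. We also do not know whether the factor $\ell^{5/2}$ can be replaced by a constant at the same network size.

**Other models and losses.** We treat only $W_1$. Our bounds also do not exploit compositional structure, where the number of patches can far exceed the number of parameters.

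**Computational concerns.** Theorem 2 applies to approximate global solutions under the Lipschitz and finite-difference constraints. It does not show that gradient methods find such solutions.

## A Proof of Lemma 3

In this appendix, constants depend only on $m$ and $r$.

A *restricted analytic function* agrees on $[-1,1]^k$ with a function analytic near that cube, and is zero outside the cube. A set or function is *globally subanalytic* if it is first-order definable over the ordered real field with these functions. A function is *constructible* if it is a finite sum of products of globally subanalytic functions and logarithms of positive ones.

A *term* is a finite expression built from coordinates and real constants. The allowed operations are addition, multiplication, restricted analytic functions, $u\mapsto1/u$ (set to zero at zero), and $u\mapsto u^{1/k}$ (set to zero for $u\le0$). We use four published results.

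**(F1)** The volumes of a globally subanalytic family of bounded sets form a constructible function of the parameters [25], [26, Theorem 1.3].

**(F2)** A constructible function of $y\in\mathbb R$ that tends to zero as $y\to\infty$ is $O(y^{-c})$ for some $c>0$ [26, Proposition 1.5].

**(F3)** A globally subanalytic function is given by a term on each set of a finite partition, and these sets are described by sign conditions on terms [27], [28, Corollary 2.15]. Since $\mathbf 1\{u>0\}=u^{1/2}\cdot(1/u^{1/2})$, the function is itself a single term.

**(F4)** A nonzero polynomial $p$ of degree at most $r$ satisfies ${\rm vol}\{z\in[0,1]^m:|p(z)|\le t\sup_{[0,1]^m}|p|\}\le4m\,t^{1/r}$ for $t>0$ [29].

**Step 1: reduction to a bounded number of polynomials.** We use an inclusion–exclusion argument similar to one in [30]. Let $R=\binom{m+r}{r}$, $\chi_i=\mathbf 1\{p_i>0\}$ and $\chi_S=\prod_{i\in S}\chi_i$.

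If $|S|=R+1$, linear algebra finds a relation $\sum_{i\in S}\lambda_ip_i=0$ with some $\lambda_i>0$. Let $T=\{i\in S:\lambda_i<0\}$. Then

$$
\chi_{S\setminus T}\prod_{i\in T}(1-\chi_i)=0,
$$

because $\sum_{i\in S}\lambda_ip_i$ would be positive at any point where this product equals one. Expanding writes $\chi_S$ as a signed sum of at most $2^{R+1}$ products over proper subsets of $S$.

Multiply by $\chi_1,\chi_2,\dots,\chi_N$ in turn. After each multiplication, reduce all products of length $R+1$ and collect equal terms. In polynomial time, this gives

$$
\chi_1\cdots\chi_N=\sum_{|S|\le R}c_S\chi_S,\qquad c_S\in\mathbb Z,\qquad \sum_S|c_S|\le2^{(R+1)N}.
$$

There are at most $(N+1)^R$ terms. It therefore suffices to treat $N=R$, with $b$ increased by $(R+1)N$. Shorter lists are padded with the constant polynomial 1.

**Step 2: a fixed formula for the volume.** If some $p_i$ is zero, the circuit outputs zero. Otherwise, divide all coefficients by $2^b$. The input becomes a point $x$ in a set $\Theta_b\subset[-1,1]^s$, where $s=R^2$ and $|\Theta_b|\le2^{(b+2)s}$.

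For any coefficient vector $x\in\mathbb R^s$, let $\mathcal V(x)$ be the corresponding volume. By (F1) and (F3), $\mathcal V$ is given by one finite formula, independent of $b$. It uses the operations allowed in terms, together with logarithms.

Let $u_1,\dots,u_T$ be all the scalar arguments of the inverses, roots, logarithms and restricted analytic functions in this formula. They are globally subanalytic functions of $x$, because the logarithms are only added and multiplied. For $0<\eta<1/2$, define

$$
\mathcal B_\eta=\big\{x\in[-2,2]^s:\ |u_i(x)|>1/\eta\ \text{ or }\ 0<{\rm dist}(u_i(x),\{-1,0,1\})<\eta\ \text{ for some }i\big\}.
$$

These sets form a globally subanalytic family and decrease to the empty set as $\eta\downarrow0$. By (F1) and (F2), ${\rm vol}(\mathcal B_\eta)\le C\eta^c$.

**Step 3: one shift avoids $\mathcal B_\eta$ for all inputs.** Each polynomial in an input $x\in\Theta_b$ has a coefficient of size at least $2^{-b}$. Its sup norm on the cube is therefore at least $c2^{-b}$. A shift $\xi\in[0,\delta]^s$ changes its values by at most $R\delta$. By (F4),

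$$
|\mathcal V(x+\xi)-\mathcal V(x)|\le C(2^b\delta)^{1/r}.
$$

Choose $\delta=2^{-O(b)}$, with $\delta\le1$, so that this is at most $2^{-b-1}$.

Now draw $\xi$ uniformly from $[0,\delta]^s$ and take a union bound over the inputs, as in [32]. The probability that $x+\xi\in\mathcal B_\eta$ for some $x\in\Theta_b$ is at most $C2^{(b+2)s}\eta^c\delta^{-s}$. This is below one for some dyadic $\eta=2^{-O(b)}$. Fix a shift $\xi$ that works for every input.

**Step 4: evaluating the formula.** At the point $x+\xi$, all intermediate values are bounded by $\eta^{-O(1)}$. Evaluate the formula with $b'$ binary places, with $\xi$ and the constants built into the circuit.

Whenever a computed argument $u_i$ is within $\eta/2$ of $-1$, $0$ or $1$, replace it by that number. Suppose the current error is below $\eta/4$. If the true argument lies in $\{-1,0,1\}$, this rule recovers it exactly. Otherwise, the true and computed arguments lie in the same component of $\mathbb R\setminus\{-1,0,1\}$, at distance at least $3\eta/4$ from its endpoints.

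Each operation therefore multiplies the error by at most $\eta^{-O(1)}$ and adds $O(2^{-b'})$. The formula has a fixed number of operations. So some $b'=O(b)$ keeps every error below $\min\{\eta/4,2^{-b-1}\}$.

Arithmetic, roots and logarithms have circuits of size polynomial in $b'$. So does each of the finitely many restricted analytic functions. Indeed, its cube is covered by finitely many dyadic boxes on which a Taylor series converges geometrically, and the coefficients up to degree $O(b')$ can be built into the circuit.

The complete circuit has size $b^{O(1)}$ and computes $\mathcal V(x)$ within $2^{-b}$. ∎

## B Proofs in Section 5

### B.1 Proof of Proposition 1

Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^q$. For each grid cube $Q$ of side $h$, let $z_Q$ be its lower corner and $\omega_Q$ an independent random sign. Put

$$
u(z)=h^\alpha\sum_Q\omega_Q\,\psi\big((z-z_Q)/h\big).
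$$

The $\mathcal H^\alpha$ norm of $u$ is bounded independently of $h$ and of the signs. Let $\mu_\pm$ be the law of $(z,\pm u(z),0,\dots,0)$ for $z\sim\rho$.

The function $x\mapsto|x_{q+1}-u(x_1,\dots,x_q)|$ is $C$-Lipschitz. Its mean is zero under $\mu_+$ and $2h^\alpha\int\psi$ under $\mu_-$. So $W_1(\mu_+,\mu_-)\ge ch^\alpha$ for every choice of signs.

For a 1-Lipschitz function $f$, we can write

$$
\int f\,d(\mu_+-\mu_-)=\sum_Q\omega_Q\,c_Q(f),\qquad |c_Q(f)|\le2h^{\alpha+q},
$$

where $c_Q(f)$ does not depend on the signs. This sum is sub-Gaussian with variance proxy $4h^{2\alpha+q}$. Take an $h^{\alpha+q/2}$-net of $\mathcal F_{\rm NN}(L,J)$ consisting of members of the class. The maximal inequality for sub-Gaussian variables and (N3) give

$$
\mathbb E\,d_{\mathcal F_{\rm NN}(L,J)}(\mu_+,\mu_-)\le Ch^{\alpha+q/2}\sqrt{JL\log(2dJL/h)}.
$$

Some choice of signs attains this bound. ∎

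### B.2 Proof of Proposition 2

Let $s=\lceil(2/\gamma)\log_2n\rceil$. The network $g$ extracts the first $s$ binary digits of $z_1$ using (N2), and applies $G_s$. It reads the first $qs$ output bits as a point of the grid $2^{-s}\{0,\dots,2^s-1\}^q$, and clips the result to $\mathcal Z$.

Take the margin in (N2) to be $2^{-s}$, so that extraction is exact outside a set of measure $2^{-s}$. By (N1), $g$ has $s^{O(1)}$ layers and parameters. Let $\nu$ be the law obtained from an exactly uniform seed. Then $W_1(g_\sharp\rho,\nu)\le\sqrt q\,2^{-s}$.

The law $\nu$ has at most $2^s$ atoms. Balls of radius $c2^{-s/q}$ around them cover at most half of $\mathcal Z$. Hence $W_1(\nu,\rho)\ge c2^{-s/q}$. As $q\ge2$, this proves the lower bound.

Now let $f\in\mathcal F_{\rm NN}(\log^an,n)$. Values and rounding errors grow by a factor at most $n^{O(1)}$ per layer. Using $O(\log^{a+1}n)$ bits per number, a Boolean circuit of size $n(\log n)^{O(1)}$ computes $f-f(0)$ on the grid within $1/n$.

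Comparing its output with any threshold is a test of size at most $n^2\le2^{\gamma s}$, for large $n$. By Assumption 2, this test distinguishes $\nu$ from the uniform law on the grid with advantage at most $n^{-2}$. Integrating over thresholds in $[-\sqrt q-1,\sqrt q+1]$ shows that the two means of $f$ differ by at most $C/n$.

Finally, the uniform law on the grid is within $\sqrt q\,2^{-s}$ of $\rho$ in $W_1$. This proves the upper bound. ∎
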